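# GADMM: A Short and Elementary Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

When workers on a chain train a common model with the Group Alternating Direction Method of Multipliers (GADMM), the basic guarantee is a theorem of Elgabli, Park, Bedi, Bennis and Aggarwal. For closed, proper, convex losses whose Lagrangian has a saddle point, the primal residual, the dual residual and the optimality gap all tend to zero. We give a short, self-contained proof under the same hypotheses. After centering at the saddle point, a single inequality bounds four nonnegative terms by the decrease of one squared norm, and all three conclusions follow from the vanishing of these terms. The proof needs no separate upper and lower bounds on the objective, no boundedness argument for the iterates, and no conjugate functions or fixed-point theory. It applies to every connected bipartite network. We also show by an example that the theorem does not extend to the time-varying variant, D-GADMM.

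## 1. Introduction

Many learning tasks ask $N$ workers to minimize a sum $\sum_n f_n$ of private losses without a parameter server. GADMM (Elgabli et al., 2020) places the workers on a chain and labels them alternately *head* and *tail*. The heads update their models in parallel, the tails respond, and each link then adjusts a multiplier.

The algorithm is brief, but its convergence proof is not. That proof bounds the optimality gap from above and from below, and combines the two bounds so that the losses cancel. A long rearrangement then shows that a Lyapunov function decreases, which settles the residuals. Since the losses have been cancelled, the objective needs a second argument, which returns to the two bounds and relies on the iterates being bounded. The standard proofs for general ADMM also treat the objective in such a second stage.

We avoid both the rearrangement and the second stage. First, we subtract from each loss its supporting affine function at the optimum. The losses become nonnegative, so they can stay in the descent inequality and be summed along with the residuals. Second, we examine the network halfway through an iteration, when the heads have moved and the tails have not. At that moment the optimality conditions of the two groups add up to a single inner product.

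## 2. Related Works and Contributions

**Group-Based ADMM.** GADMM is two-block ADMM, with the heads as one block and the tails as the other. Mota et al. (2013) had already used this observation on bipartite networks, and Ben Issaid et al. (2020) extended GADMM to such networks. The observation reduces the theorem to the convergence theorem for ADMM, which then carries all the difficulty. We therefore measure our proof against complete proofs for ADMM.

**Lyapunov Proofs.** The proof of Elgabli et al. (2020) adapts Boyd et al. (2011, Appendix A), and this type of argument remains in use (Habring, 2026). Chen et al. (2017) allow proximal terms and longer dual steps. They too obtain the objective limit from bounded iterates and a two-sided estimate.

**Operator Proofs.** ADMM is Douglas–Rachford splitting (Lions and Mercier, 1979) applied to the dual problem (Gabay, 1983; Eckstein and Bertsekas, 1992). Eckstein and Yao (2015) give an accessible account. Davis and Yin (2016) pass from fixed-point residuals to objective values through upper and lower inequalities. Lin et al. (2026), who allow varying parameters, prove the same three limits as here by a fixed-point estimate followed by a separate argument for the objective.

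The work closest to ours belongs to this line. Our vector $v^k$ is the Douglas–Rachford variable. Inequality (13) below is, for the centered losses, Lemma 4 of Ryu et al. (2019), a relative of the upper inequality of Davis and Yin. Lyapunov inequalities that control a nonnegative duality gap appear in Upadhyaya et al. (2023) and, for Douglas–Rachford splitting, in Nilsson et al. (2025). The comparison of two consecutive tail updates is classical and is used by Boyd et al. (2011).

**Contribution.** Neither the theorem nor these individual devices are new. Our contribution is an arrangement of them in which one inequality, derived directly from the updates, proves the whole theorem, so that the remaining steps of both standard routes drop out. None of the results cited above is used in the proof.

Section 3 recalls the problem and the algorithm, and Section 4 centers them at a saddle point. Section 5 states the results, whose proofs are in the appendices. Section 6 considers other networks, Section 7 compares the proofs, and Section 8 concludes.

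## 3. Problem Formulation

Let $N\ge2$, and let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. For $e=1,\dots,N-1$, link $e$ joins workers $e$ and $e+1$. Write $r_e=\theta_e-\theta_{e+1}$. The problem is to minimize $\sum_n f_n(\theta_n)$ subject to $r_e=0$ for all $e$, and its augmented Lagrangian is

$$
\mathcal L_\rho(\theta,\lambda)=\sum_{n=1}^N f_n(\theta_n)+\sum_{e=1}^{N-1}\langle\lambda_e,r_e\rangle+\frac\rho2\sum_{e=1}^{N-1}\|r_e\|^2 .
$$

The heads $\mathcal N_h$ are the odd workers and the tails $\mathcal N_t$ are the even ones. Fix $\rho>0$ and any starting point $(\theta^0,\lambda^0)$. Iteration $k+1$ of GADMM has three steps.

1. The head models minimize $\mathcal L_\rho(\cdot,\lambda^k)$, with the tail models held at their values from iteration $k$.
2. The tail models minimize $\mathcal L_\rho(\cdot,\lambda^k)$, with the head models held at their new values.
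3. Each link sets $\lambda_e^{k+1}=\lambda_e^k+\rho\, r_e^{k+1}$.

No two workers of the same group are adjacent, so steps 1 and 2 split into the per-worker updates of Elgabli et al. Each update minimizes a closed, proper, strongly convex function, so it has a unique solution, at which the loss is finite. The primal and dual residuals are

$$
r_e^k=\theta_e^k-\theta_{e+1}^k,\qquad
s_n^{k+1}=\rho\sum_{m\text{ adjacent to }n}(\theta_m^{k+1}-\theta_m^k)\quad(n\in\mathcal N_h).
$$

We assume that $\mathcal L_0$ has a saddle point $(\hat\theta,\lambda^\star)$, meaning that

$$
\mathcal L_0(\hat\theta,\lambda)\le\mathcal L_0(\hat\theta,\lambda^\star)\le\mathcal L_0(\theta,\lambda^\star)\qquad\text{for all }\theta,\lambda .
$$

The middle value is finite by the second inequality. The first inequality then forces $\hat\theta=(\theta^\star,\dots,\theta^\star)$ for some $\theta^\star\in\mathbb R^d$. Thus

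$$
\mathcal L_0(\theta,\lambda^\star)\ \ge\ F^\star:=\sum_{n=1}^N f_n(\theta^\star)\qquad\text{for all }\theta. \tag{1}
$$

## 4. Proposed Reformulation: Centered GADMM

Each link $e$ has a head end $h(e)$ and a tail end $t(e)$. With $\sigma_e=(-1)^{e+1}$, define

$$
x_e=\theta_{h(e)}-\theta^\star,\qquad z_e=\theta_{t(e)}-\theta^\star,\qquad u_e=\sigma_e(\lambda_e-\lambda_e^\star)/\rho ,
$$

so that $r_e=\sigma_e(x_e-z_e)$. The vector $x=(x_e)_e$ determines the head models and ranges over a linear subspace $X$ of $\mathbb R^{(N-1)d}$. Likewise, $z$ determines the tail models and ranges over a subspace $Z$.

With $\lambda_0^\star=\lambda_N^\star=0$, the centered loss of the heads is

$$
H(x)=\frac1\rho\sum_{n\in\mathcal N_h}\Big[f_n(\theta_n)-f_n(\theta^\star)+\langle\lambda_n^\star-\lambda_{n-1}^\star,\theta_n-\theta^\star\rangle\Big].
$$

Define $T(z)$ by the same sum over $\mathcal N_t$. Both functions are closed and convex, and

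$$
\mathcal L_0(\theta,\lambda^\star)-F^\star=\rho H(x)+\rho T(z),\qquad H(0)=T(0)=0. \tag{2}
$$

Setting $z=0$ or $x=0$ in (2) and using (1) gives

$$
H\ge0,\qquad T\ge0. \tag{3}
$$

In these variables,

$$
\mathcal L_\rho(\theta,\lambda)=F^\star+\rho\Big[H(x)+T(z)+\langle u,x-z\rangle+\tfrac12\|x-z\|^2\Big],
$$

so the three steps of GADMM read

$$
x^{k+1}=\arg\min_{x\in X}\ H(x)+\tfrac12\|x-(z^k-u^k)\|^2, \tag{4}
$$

$$
z^{k+1}=\arg\min_{z\in Z}\ T(z)+\tfrac12\|z-(x^{k+1}+u^k)\|^2, \tag{5}
$$

$$
u^{k+1}=u^k+x^{k+1}-z^{k+1}. \tag{6}
$$

We track the single vector $v^k$, which by (6) has two expressions:

$$
v^k:=z^k+u^k,\qquad v^{k+1}=x^{k+1}+u^k. \tag{7}
$$

## 5. Convergence Analysis

We begin with the optimality conditions of the updates. Suppose that $\varphi$ is proper and convex on a subspace and that $p$ minimizes $\varphi+\frac12\|\cdot-a\|^2$ there. For $y$ in the subspace and $0<\varepsilon\le1$, comparing $p$ with $p+\varepsilon(y-p)$ gives

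$$
0\le\varepsilon\,[\varphi(y)-\varphi(p)]+\varepsilon\langle p-a,y-p\rangle+\tfrac{\varepsilon^2}{2}\|y-p\|^2 .
$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields

$$
\varphi(p)\le\varphi(y)+\langle a-p,\,p-y\rangle. \tag{8}
$$

We apply (8) to (4) and (5). For (5), the vector $a-p$ equals $u^{k+1}$ by (6). Hence, for all $k\ge1$,

$$
H(x^{k+1})\le H(x)+\langle z^k-u^k-x^{k+1},\,x^{k+1}-x\rangle\qquad(x\in X), \tag{9}
$$

$$
T(z^k)\le T(z)+\langle u^k,\,z^k-z\rangle\qquad(z\in Z). \tag{10}
$$

These conditions give the only estimate we need.

**Lemma 1.** *For every $k\ge1$,*

$$
2H(x^{k+1})+2T(z^k)+\|u^{k+1}-u^k\|^2+\|z^{k+1}-z^k\|^2\ \le\ \|v^k\|^2-\|v^{k+1}\|^2. \tag{11}
$$

The proof, in Appendix A, tests (9) and (10) at the origin and then tests two consecutive tail updates against each other. The lemma yields the main theorem of Elgabli et al. (2020), here for any $N\ge2$ and any starting point.

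**Theorem 2.** *Let every $f_n$ be closed, proper and convex, and let $\mathcal L_0$ have a saddle point. For every $\rho>0$, the GADMM iterates satisfy, as $k\to\infty$:*

*(i) $r_e^k\to0$ for $e=1,\dots,N-1$;*

*(ii) $s_n^k\to0$ for $n\in\mathcal N_h$;*

*(iii) $\sum_n f_n(\theta_n^k)\to\sum_n f_n(\theta^\star)$.*

The proof is in Appendix B. The right side of (11) telescopes, so each of the four terms on the left tends to zero. The third term gives (i), the fourth gives (ii), and the first two, together with (i), give (iii).

Theorem 2 does not assert that the models themselves converge. That known property of ADMM (see Eckstein and Bertsekas, 1992; Mota et al., 2013) also follows from Lemma 1, by the usual subsequence argument given in Appendix C.

**Corollary 3.** *Under the same hypotheses, $(\theta^k,\lambda^k)$ converges to a saddle point of $\mathcal L_0$.*

## 6. Extension to Other Networks

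**Bipartite Networks.** Consider any connected network in which every link joins a head to a tail. Orient each link from head to tail and put $\sigma_e=1$. The function $\mathcal L_0(\cdot,\lambda^\star)$ still separates over the workers, so (2) defines $H$ and $T$. All the proofs then apply unchanged.

**Time-Varying Networks.** D-GADMM rebuilds the chain every $\tau$ iterations. It keeps the two end workers in place and hands the existing multipliers to the new links. Separately from their main theorem, Elgabli et al. (2020) claim the same limits for this variant, using one optimal multiplier $\lambda^\star$ for all chains. However, $\lambda^\star$ depends on the chain. This dependence on the graph is a known obstacle for dual methods (Maros and Jaldén, 2018), and here it makes the claim false in general.

**Proposition 4.** *Let $N=4$, $d=1$ and $f_n(\theta)=\frac12(\theta-a_n)^2$ with $a=(1,1,-1,-1)$. Let D-GADMM alternate between the chains 1–2–3–4 and 1–3–2–4. For any $\rho>0$, any $\tau\ge1$ and any starting point, conclusions (i) and (iii) cannot both hold.*

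The proof is in Appendix D.

## 7. Comparison with Existing Proofs

Table 1 lists the steps that each route takes to reach all three conclusions. The Lyapunov column describes Boyd et al. (2011) and Elgabli et al. (2020). The operator column describes the proof of Lin et al. (2026), specialized to constant parameters.

| Step | Lyapunov | Operator | This paper |
|---|---|---|---|
| Pass to conjugate functions and the dual problem | no | yes | no |
| Show that a splitting operator is firmly nonexpansive and has a fixed point | no | yes | no |
| Complete squares separately for multipliers and models | yes | no | no |
| Bound the objective separately from above and below | yes | yes | no |
| Use boundedness of the models and multipliers | yes | yes | no |
| Compare two consecutive tail updates | yes | yes | yes |
| Sum a telescoping inequality | yes | yes | yes |

*Table 1: Steps used to prove Theorem 2.*

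The only step we add is the centering (2)–(3). The comparison of consecutive tail updates cannot simply be omitted. For example, let the scalars $(z^k,u^k)$ alternate between $(0,1)$ and $(1,0)$, and take $x^{k+1}=z^k$ and $H=T=0$. Then (6) holds, and so do (9) and (10) at the origin, yet the primal residual always has modulus one.

## 8. Conclusions and Future Work

Once the losses are centered at a saddle point, convergence of the residuals and of the objective in GADMM follows from the single inequality (11), on a chain or on any connected bipartite network. The argument needs a center that stays fixed, and Proposition 4 shows that convergence can fail when it moves. A natural next step is to find a rule for transferring multipliers between chains that preserves an inequality like (11).

## Appendix A. Proof of Lemma 1

Write $\Delta u=u^{k+1}-u^k$, and similarly $\Delta z$ and $\Delta v$. Add (10) at index $k$ with $z=z^{k+1}$ to (10) at index $k+1$ with $z=z^k$. The values of $T$ are finite and cancel, leaving $\langle\Delta u,\Delta z\rangle\ge0$. Since $\Delta v=\Delta u+\Delta z$,

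$$
\|\Delta u\|^2+\|\Delta z\|^2\le\|\Delta v\|^2. \tag{12}
$$

Next, add (9) with $x=0$ to (10) with $z=0$, and use (7):

$$
\begin{aligned}
H(x^{k+1})+T(z^k)&\le\langle z^k-u^k-x^{k+1},\,x^{k+1}\rangle+\langle u^k,z^k\rangle\\
&=\langle z^k-x^{k+1},\,x^{k+1}+u^k\rangle\\
&=\langle v^k-v^{k+1},\,v^{k+1}\rangle .
\end{aligned}\tag{13}
$$

Twice the last expression equals $\|v^k\|^2-\|v^{k+1}\|^2-\|\Delta v\|^2$. Together with (12), this gives (11). ∎

## Appendix B. Proof of Theorem 2

The sum of the right side of (11) over $k=1,\dots,K$ is at most $\|v^1\|^2$ for every $K$. By (3), the four terms on the left are nonnegative. Each is therefore summable, and

$$
H(x^k)\to0,\qquad T(z^k)\to0,\qquad u^{k+1}-u^k\to0,\qquad z^{k+1}-z^k\to0 .
$$

(i) By (6), $r_e^{k+1}=\sigma_e(u_e^{k+1}-u_e^k)\to0$.

(ii) By definition, $s_n^{k+1}=\rho\sum_{e:\,h(e)=n}(z_e^{k+1}-z_e^k)\to0$.

(iii) By (2) and (i),

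$$
\sum_n f_n(\theta_n^k)-F^\star=\rho H(x^k)+\rho T(z^k)-\sum_e\langle\lambda_e^\star,r_e^k\rangle\to0 .\qquad\blacksquare
$$

## Appendix C. Proof of Corollary 3

Taking $z=0$ in (10) gives $\langle u^k,z^k\rangle\ge0$. Hence

$$
\|z^k\|^2+\|u^k\|^2\le\|v^k\|^2\qquad(k\ge1), \tag{14}
$$

and the right side is nonincreasing by Lemma 1. So $(z^k,u^k)$ converges along a subsequence to some $(\bar z,\bar u)$. Along that subsequence, $x^{k+1}=z^k+\Delta v\to\bar z$, so $\bar z\in X\cap Z$.

Since $H$ and $T$ are closed, we may pass to the limit in (9) and (10). Adding the results gives

$$
H(\bar z)+T(\bar z)\le H(x)+T(z)+\langle\bar u,x-z\rangle\qquad(x\in X,\ z\in Z).
$$

Thus the feasible point $x=z=\bar z$ minimizes $\mathcal L_0$ at the multiplier corresponding to $\bar u$, and the two form a saddle point.

The GADMM iterates do not depend on the choice of center, so we may center at this saddle point instead. Then $\|v^k\|$ is nonincreasing and tends to zero along a subsequence, so $v^k\to0$. Now (14) gives $z^k\to0$ and $u^k\to0$, and Theorem 2(i) gives $x^k\to0$. ∎

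## Appendix D. Proof of Proposition 4

Here $\theta^\star=0$ and $F^\star=2$. Suppose that (i) and (iii) both hold. Both chains are connected, so (i) gives $\theta_n^k-\theta_m^k\to0$ for all $n,m$. Since

$$
\sum_n f_n(\theta_n)-2=\tfrac12\sum_n\theta_n^2-(\theta_1-\theta_3)-(\theta_2-\theta_4),
$$

(iii) then gives $\theta_n^k\to0$ for every $n$.

Setting the derivative to zero in the update of worker $n$ now yields

$$
\lambda^k_{\rm right}-\lambda^k_{\rm left}=a_n+o(1),
$$

where these are the multipliers on its two current links and a missing link contributes zero. Read from left to right, the multipliers in use are therefore $(1,2,1)+o(1)$ on the first chain and $(1,0,1)+o(1)$ on the second. At every switch, their sum must change in absolute value by $2+o(1)$ within one iteration.

However, a dual update changes each multiplier by $\rho r_e^{k+1}=o(1)$, and a switch only reassigns the multipliers to links. This is a contradiction. ∎

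## References

C. Ben Issaid, A. Elgabli, J. Park, M. Bennis, and M. Debbah. Communication efficient distributed learning with censored, quantized, and generalized group ADMM. arXiv:2009.06459, 2020.

S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1):1–122, 2011.

L. Chen, D. Sun, and K.-C. Toh. A note on the convergence of ADMM for linearly constrained convex optimization problems. *Computational Optimization and Applications*, 66, 2017. arXiv:1507.02051.

D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016. arXiv:1406.4834.

J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55:293–318, 1992.

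J. Eckstein and W. Yao. Understanding the convergence of the alternating direction method of multipliers: Theoretical and computational perspectives. *Pacific Journal of Optimization*, 11(4), 2015.

A. Elgabli, J. Park, A. S. Bedi, M. Bennis, and V. Aggarwal. GADMM: Fast and communication efficient framework for distributed machine learning. *Journal of Machine Learning Research*, 21, 2020. arXiv:1909.00047.

D. Gabay. Applications of the method of multipliers to variational inequalities. In M. Fortin and R. Glowinski, editors, *Augmented Lagrangian Methods*. North-Holland, 1983.

A. Habring. Lecture notes: Convex optimization. arXiv:2607.11664, 2026.

J. Lin, P. J. Goulart, and L. Furieri. Learning over-relaxation policies for ADMM with convergence guarantees. arXiv:2604.26932, 2026.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16(6):964–979, 1979.

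M. Maros and J. Jaldén. A geometrically converging dual method for distributed optimization over time-varying graphs. arXiv:1810.05760, 2018.

J. F. C. Mota, J. M. F. Xavier, P. M. Q. Aguiar, and M. Püschel. D-ADMM: A communication-efficient distributed algorithm for separable optimization. *IEEE Transactions on Signal Processing*, 61(10), 2013. arXiv:1202.2805.

M. Nilsson, A. Åkerman, and P. Giselsson. Extending Douglas–Rachford splitting for convex optimization. arXiv:2511.19637, 2025.

E. K. Ryu, Y. Liu, and W. Yin. Douglas–Rachford splitting and ADMM for pathological convex optimization. *Computational Optimization and Applications*, 74, 2019. arXiv:1801.06618.

M. Upadhyaya, S. Banert, A. B. Taylor, and P. Giselsson. Automated tight Lyapunov analysis for first-order methods. arXiv:2302.06713, 2023.
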